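# The Size of the Cross-Fitted Variance Test for Heterogeneous Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CATE variance test compares a cross-fitted, studentized estimate of the variance of the conditional average treatment effect (CATE) with a normal critical value. Its influence function vanishes under the null hypothesis, and its null distribution depends on the learner. We find its exact worst-case size over linear learners. The limiting probability of exceeding $z>0$ is at most $1-\Phi(z/\sqrt2)$ for every linear learner with two folds, and for every positive semidefinite linear learner with any fixed number of folds. Ridge regression attains the bound. Thus the nominal 5% test has size 12.2%, and multiplying the critical value by $\sqrt2$ is the smallest valid correction, whether the dimension of the learner is fixed or growing. The proof rests on a sharp tail inequality for self-normalized indefinite Gaussian quadratic forms, which we obtain by counting the roots of a random polynomial.

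## 1 Introduction

A researcher who wants to know whether a treatment effect varies with covariates can fit the CATE on part of the sample and check whether it predicts better than a constant on the rest. The CATE Variance Test (CVT) of Yu (2024) does this on each of $K$ folds, pools the comparisons, and divides by the usual standard error. Theorem 2 of that paper asserts a standard normal null limit. Under the null, however, the influence function is zero, so the usual cross-fitting argument (Chernozhukov et al., 2018) does not apply.

We ask how often this test can reject a true null, and which critical value makes it valid without changing the statistic. For linear learners the answer depends on neither the dimension nor the number of folds: the worst case is the $N(0,2)$ tail, at every level below one half. With two folds this holds for all linear learners. With more folds some sign condition is necessary, and we prove the result for positive semidefinite smoothers such as series and ridge regression.

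Earlier work mostly changes the statistic. Yu (2026) recognizes the degeneracy, finds that the original statistic drifts to $-\infty$ for flexible learners, and describes it as severely conservative. Building on Williamson et al. (2023), that paper evaluates the two prediction errors on disjoint subsamples. Our result shows that the original test can also over-reject, and by exactly how much. Kim and Ramdas (2024) obtain a normal limit in every dimension by using a split in only one direction. Wager (2024), following Luedtke and van der Laan (2016), trains only on earlier folds.

Three recent papers keep the cross-fitting. Fava (2026) proves normality under a locality condition. He and Yan (2026) derive non-normal limits for a related median-split statistic with a fixed number of features, and simulate critical values from the learner's estimated influence function. Du et al. (2026) find the largest possible inflation of the mean squared error of cross-validation. They observe that linear scores need at most a factor $\sqrt2$ on the standard error, but also show that such second-moment factors need not control the level of a test. So the constant $\sqrt2$ is known as a variance correction. Our contribution is that it controls the whole upper tail of the studentized statistic, although the limit is generally non-normal and its denominator stays random.

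The underlying inequality also bears on Wald tests at singular points (Drton and Xiao, 2016). For bilinear forms in independent estimators, it replaces their dimension-dependent upper bound by the best dimension-free one.

Section 2 defines the statistic. Section 3 gives its null approximation, the tail inequality, the worst-case size and the local power. Section 4 treats Wald tests and Section 5 concludes. The proofs are in Appendix A.

## 2 The Cross-Fitted Statistic and Hypotheses

The observations $O_i=(Y_i,D_i,X_i)$, $i=1,\dots,n$, are i.i.d. Their law may depend on $n$. Write $\mu_0(d,x)=\mathbb E[Y\mid D=d,X=x]$ and $e_0(x)=P(D=1\mid X=x)$, and let

$$\psi(O)=\mu_0(1,X)-\mu_0(0,X)+D\frac{Y-\mu_0(1,X)}{e_0(X)}-(1-D)\frac{Y-\mu_0(0,X)}{1-e_0(X)}.$$

We maintain unconfoundedness and overlap, so the CATE is $\tau(x)=\mathbb E[\psi\mid X=x]$. Put $\tau_0=\mathbb E\psi$, $\varepsilon=\psi-\tau(X)$ and $\theta_0=Var(\tau(X))$. The hypotheses are

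$$H_0:\theta_0=0,\qquad H_a:\theta_0>0 .$$

Fix $K\ge2$. Split the sample, independently of the data, into folds $I_1,\dots,I_K$ of size $n_K=n/K$, and put $N=n-n_K$. The data outside $I_k$ give estimates $\hat\psi_k$ of $\psi$, $\hat\nu_k$ of the CATE, and $\hat\tau_k$ of $\tau_0$. For $i\in I_k$ let

$$U_i=(\hat\psi_k(O_i)-\hat\tau_k)^2-(\hat\psi_k(O_i)-\hat\nu_k(X_i))^2 .$$

With the usual variance estimate, the CVT statistic is

$$Z_\theta=\frac{\hat\theta}{\sqrt{\hat V/n}},\qquad \hat\theta=\frac1n\sum_iU_i,\qquad \hat V=\frac1n\sum_i(U_i-\hat\theta)^2 .$$

The nominal level-$\alpha$ test rejects when $Z_\theta>z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

Below, $\|\cdot\|_P$ is the $L_2$ norm, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms. Norms and conditional means of fitted functions are taken over a new observation.

**Assumption 1 (Moments).** *For constants $0<c_0,C_0<\infty$, we have $\mathbb E[\varepsilon^2\mid X]\ge c_0$ and $\mathbb E[\varepsilon^4\mid X]\le C_0$.*

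**Assumption 2 (Nuisance Estimates).** *With $\delta_k=\hat\psi_k-\psi$,*

$$\operatorname{ess\,sup}\mathbb E[\delta_k^2\mid X]=o_P(1),\qquad \|\mathbb E[\delta_k\mid X]\|_P=o_P(n^{-1/2}),\qquad \hat\tau_k-\tau_0=O_P(n^{-1/2}).$$

Suppose that $Y$ has bounded conditional variance and that $\hat e$ stays away from 0 and 1. Then the first two conditions hold if $\hat e$ and $\hat\mu$ are uniformly consistent and $\|(\hat e-e_0)(\hat\mu-\mu_0)\|_P=o_P(n^{-1/2})$. This is somewhat stronger than the rate condition of Yu (2024).

## 3 Size of the CATE Variance Test

### 3.1 Linear Learners

The fitted heterogeneity is $\hat h_k=\hat\nu_k-\hat\tau_k$. Under $H_0$ it is pure estimation error.

**Definition 1 (Linear Learner).** *The learner is linear if there are nonrandom functions $\kappa_n(x,o)$ such that*

$$\mathbb E\kappa_n(x,O)=\mathbb E\kappa_n(X,o)=0,\qquad \sigma_n^2:=\mathbb E\kappa_n(X_1,O_2)^2\in(0,\infty),\qquad \mathbb E\kappa_n(X_1,O_2)^4=o(n\sigma_n^4),$$

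*and, for each $k$,*

$$\|\hat h_k-h_k\|_P=o_P(\sigma_n/\sqrt n),\qquad h_k(x)=\frac1N\sum_{j\notin I_k}\kappa_n(x,O_j).$$

*It is positive semidefinite (PSD) if $\kappa_n(x,o')=\mathcal K_n(x,x')\varepsilon(o')$, where $\mathcal K_n$ is the kernel of a symmetric PSD operator on $L_2$.*

The two centering conditions say that, to first order, the fit is unbiased under the null and $\hat\tau_k$ is the average of $\hat\nu_k$. The definition allows any amount of shrinkage, and the rank of $\kappa_n$ may be bounded, growing or infinite. It includes a regression on finitely many features whose slope is asymptotically linear with mean zero and finite fourth moments. The centered difference of two correctly specified least squares fits is an example, and it need not be PSD.

The basic PSD example is a penalized regression of the pseudo-outcome, which is a DR-learner in the terminology of Kennedy (2023). Take features $f(x)\in\mathbb R^p$ with

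$$\mathbb Ef=0,\qquad \mathbb Eff^\top=I,\qquad |f|^2\le Cp,\qquad p^2=o(n). \tag{1}$$

Within each training sample, form pseudo-outcomes $\tilde\psi_j$ by cross-fitting on a fixed number of inner folds, with errors that satisfy the first two conditions of Assumption 2. Let $\hat\tau_k$ be their mean. Let $\hat\nu_k=\hat\beta_c+f^\top\hat\beta$ minimize

$$\frac1N\sum_{j\notin I_k}\big(\tilde\psi_j-\beta_c-f(X_j)^\top\beta\big)^2+\beta^\top\Omega_n\beta , \tag{2}$$

where $\Omega_n$ is any nonrandom symmetric PSD matrix, possibly zero. Since $\Omega_n$ is arbitrary, the first two conditions in (1) are only a normalization.

**Proposition 1 (Series and Ridge Regression).** *Under $H_0$ and Assumption 1, the learner in (2) is linear and PSD, and $\hat\tau_k-\tau_0=O_P(n^{-1/2})$.*

### 3.2 Null Distribution

Let $v_n^2=\mathbb E[\varepsilon(O_1)^2\kappa_n(X_1,O_2)^2]$, which is of exact order $\sigma_n^2$. Put

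$$a_n=\frac{K-1}{v_n}\sum_k\sum_{i\in I_k}\varepsilon_ih_k(X_i),\qquad b_n=\frac{(K-1)^2}{v_n^2}\sum_k\sum_{i\in I_k}\varepsilon_i^2h_k(X_i)^2 .$$

**Definition 2 (Gaussian Cross-Fit).** *For a square matrix $A$ and independent standard normal vectors $\xi_1,\dots,\xi_K$, let $\xi_{-k}=\sum_{l\ne k}\xi_l$ and*

$$a(A)=\sum_k\xi_k^\top A\xi_{-k},\qquad b(A)=\sum_k|A\xi_{-k}|^2 .$$

**Proposition 2 (Gaussian Approximation).** *Let Assumption 1 hold and let the learner be linear. There are matrices $A_n$ with $\|A_n\|_F=1$ such that $(a_n,b_n)$ and $(a(A_n),b(A_n))$ are tight and have the same weak limit along any subsequence on which either converges. In every such limit the second coordinate is positive almost surely. If the learner is PSD, then $A_n$ is symmetric and PSD.*

**Proposition 3 (Expansion of the CVT).** *Let $H_0$ and Assumptions 1 and 2 hold, and let the learner be linear. If $\sigma_n\to\infty$, then $P(Z_\theta>0)\to0$. If $\sigma_n$ is bounded, then*

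$$Z_\theta=\frac{a_n-d_n}{\sqrt{b_n}}+o_P(1),\qquad 0\le d_n=O_P(\sigma_n).$$

The term $d_n$ is the cost of fitting noise. It makes the test conservative for flexible learners and disappears under strong shrinkage. The size is therefore governed by $a(A)/\sqrt{b(A)}$, whose law depends on the whole matrix $A$.

### 3.3 A Tail Inequality for Self-Normalized Quadratic Forms

**Theorem 1 (Tail Inequality).** *Let $\xi\sim N(0,I_d)$, let $M\ne0$ be a real $d\times d$ matrix, and put $a=\xi^\top M\xi$ and $b=|M\xi|^2$. Assume either of the following.*

*(i) The pairs $(a,b)$ and $(-a,b)$ have the same law.*

*(ii) $M$ is symmetric with trace zero, and its eigenvalues $\mu_j$ satisfy $\sum_j\arctan(v\mu_j)\le0$ for all $v>0$.*

*Then*

$$P\big(a>t\sqrt{2b}\big)\le1-\Phi(t)\qquad\text{for all }t\ge0. \tag{3}$$

Definition 2 corresponds to $M=(\mathbf 1\mathbf 1^\top-I_K)\otimes A$. When $K=2$, changing the sign of $\xi_1$ gives (i) for every $A$. When $A$ is symmetric and PSD, each of its eigenvalues $\lambda$ contributes the eigenvalue $(K-1)\lambda$ to $M$ once and the eigenvalue $-\lambda$ with multiplicity $K-1$. Then (ii) holds because $\arctan((K-1)x)\le(K-1)\arctan x$ for $x\ge0$.

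The proof writes the tail as a positively weighted integral of a function $g$, which equals $e^{-x}$ in the normal case. The Fourier transform of $e^xg(x)$ turns out to be the expected logarithmic derivative of a random polynomial, divided by a bound on its degree. Each root contributes a function of modulus at most one, so $e^xg(x)\le1$.

### 3.4 Worst-Case Size

**Theorem 2 (Size of the CATE Variance Test).** *Let $H_0$ and Assumptions 1 and 2 hold. Suppose that $K=2$ and the learner is linear, or that $K\ge3$ and the learner is linear and PSD. Then for every $z>0$,*

$$\limsup_{n\to\infty}P(Z_\theta>z)\le1-\Phi(z/\sqrt2).$$

*For every $K\ge2$ there are a null distribution and a ridge learner satisfying these conditions for which $Z_\theta\xrightarrow{d}N(0,2)$. Hence, for every $\alpha<1/2$, the smallest asymptotically valid critical value is $\sqrt2\,z_{1-\alpha}$.*

Because the law may change with $n$, the bound is uniform over any class on which the assumptions hold uniformly. The example attaining it also satisfies the conditions of Theorem 2 of Yu (2024), so that theorem does not hold as stated.

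Table 1: Worst-Case Size and Corrected Critical Value

| Nominal level | Usual critical value | Worst-case size | Corrected critical value |
|---|---|---|---|
| 10% | 1.282 | 18.2% | 1.812 |
| 5% | 1.645 | 12.2% | 2.326 |
| 1% | 2.326 | 5.0% | 3.290 |

Two calculations in the Gaussian model explain the restrictions on the learner. First, take $K\ge3$ and the scalar $A=-1$. The event $a(A)>0$ is the event that Student's statistic for $\xi_1,\dots,\xi_K$ lies in $(-1,1)$. This has probability above $1/2$, so (3) fails for small $t$ without a sign condition.

Second, take $K=2$ and replace $A\xi_{-k}$ by the nonlinear rule $1/\xi_{-k}$. The ratio becomes $\operatorname{sign}(\xi_1\xi_2)(\xi_1^2+\xi_2^2)^{1/2}$. It exceeds $z$ with probability $e^{-z^2/2}/2$, which is 12.9% at $z=1.645$. For cross-validation with unrestricted learners, Du et al. (2026) show that every factor below $\sqrt K$ fails at small enough levels.

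### 3.5 Local Power

**Proposition 4 (Local Power with Ridge Regression).** *Let Assumptions 1 and 2 hold, with $Var(\psi\mid X)=s_0^2$ constant. Use the learner in (2) with $p\to\infty$, $\Omega_n=\lambda_nI$ and $\lambda_n/\sqrt p\to\infty$. Suppose that $\tau(x)=\tau_0+f(x)^\top\beta_n$ and $n\theta_0/\sqrt p\to\Delta\in[0,\infty)$. Then*

$$Z_\theta\xrightarrow{d}N\Big(\frac{\Delta}{s_0^2}\sqrt{1-\frac1K},\ 2\Big).$$

The corrected test therefore has limiting power

$$\Phi\Big(\frac{\Delta}{\sqrt2\,s_0^2}\sqrt{1-\frac1K}-z_{1-\alpha}\Big).$$

An ideal projection test on the same features is a $\chi^2_p$ test with noncentrality $n\theta_0/s_0^2$. Its limiting power is the same expression without the factor $\sqrt{1-1/K}$, a factor that also appears in He and Yan (2026). In particular, the corrected test detects $\theta_0$ of order $\sqrt p/n$. The split statistic of Yu (2026) accommodates more learners, but its standard error remains of the larger order $n^{-1/2}$.

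## 4 Application

Consider the Wald test of $\gamma_1^\top\gamma_2=0$ based on asymptotically independent normal estimators of $\gamma_1,\gamma_2\in\mathbb R^p$. The Sobel test with $p$ mediators is an example. At $\gamma_1=\gamma_2=0$ the limit of the statistic is

$$W=\frac{(x^\top y)^2}{y^\top\Sigma_1y+x^\top\Sigma_2x},$$

where $x\sim N(0,\Sigma_1)$ and $y\sim N(0,\Sigma_2)$ are independent. For $p=1$ its law is $\chi_1^2/4$ (Shepp, 1964). For general $p$, Proposition 3.6 of Drton and Xiao (2016) bounds it stochastically by $\chi^2_{2p}/4$, which shows that the test is conservative at this point only when $p$ is small.

**Corollary 1 (Bilinear Wald Statistic).** *For every $p$ and all positive definite $\Sigma_1,\Sigma_2$, the variable $W$ is stochastically at most $\chi^2_1/2$. No constant smaller than $1/2$ works for all $p$.*

## 5 Conclusion

For the linear learners considered here, the cross-fitted CATE variance test becomes valid when its critical value is multiplied by $\sqrt2$, and no smaller factor suffices. The correction needs no further splitting, simulation or knowledge of the learner's effective dimension.

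The results do not cover learners that select variables or tuning parameters from the outcomes, such as the lasso or boosted trees, or learners with a first-order bias under the null. Such methods can still be used for $\mu_0$ and $e_0$, subject to Assumption 2. For $K\ge3$ we do not know whether symmetry of $A$ can be dropped when $A+A^\top$ is PSD.

## A Appendix: Proofs

**Proof of Proposition 1.** For later use we allow $\tau(x)=\tau_0+f(x)^\top\beta_n$. Under $H_0$ we have $\beta_n=0$. Bars denote training averages, $\hat\Sigma$ is the training covariance matrix of $f$, and $\tilde\delta_j=\tilde\psi_j-\psi(O_j)$. Then

$$\hat h_k=(f-\bar f)^\top\hat\beta,\qquad \hat\beta=(\hat\Sigma+\Omega_n)^{-1}(\hat\Sigma\beta_n+m_0+m_1),$$

where $m_0=\overline{f\varepsilon}$ and $m_1=\overline{f\tilde\delta}-\bar f\,(\bar\varepsilon+\bar{\tilde\delta})$.

Let $B$ be a nonrandom matrix with $p$ columns. On each inner fold, condition on the data used for its nuisance estimates. By Bessel's inequality, the conditional mean of $Bf\tilde\delta$ has norm at most $\|B\|_{op}\|\mathbb E[\tilde\delta\mid X]\|_P$. Its conditional second moment is $o_P(\|B\|_F^2)$. The same argument gives $\bar\varepsilon+\bar{\tilde\delta}=O_P(n^{-1/2})$, which proves the claim about $\hat\tau_k$. Since $\mathbb E|B\bar f|^2=\|B\|_F^2/N$, we obtain

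$$|Bm_0|=O_P(\|B\|_F/\sqrt n),\qquad |Bm_1|=o_P(\|B\|_F/\sqrt n). \tag{A.1}$$

By (1), $|\bar f|=o_P(1)$ and $\|\hat\Sigma-I\|_F=O_P(p/\sqrt n)=o_P(1)$. Put $\Gamma=(I+\Omega_n)^{-1}$ and $E_n=(\hat\Sigma+\Omega_n)^{-1}(I-\hat\Sigma)$. Then

$$\hat\beta=(I+E_n)\Gamma(\hat\Sigma\beta_n+m_0+m_1),\qquad \|E_n\|_{op}=o_P(\|\Gamma\|_{op})=o_P(1). \tag{A.2}$$

Take $\mathcal K_n(x,x')=f(x)^\top\Gamma f(x')$, so that $h_k=f^\top\Gamma m_0$ and $\sigma_n\asymp\|\Gamma\|_F$. When $\beta_n=0$, (A.1) and (A.2) give

$$\|\hat h_k-h_k\|_P^2=|\hat\beta-\Gamma m_0|^2+(\bar f^\top\hat\beta)^2=o_P(\sigma_n^2/n).$$

Finally, $\mathbb E\kappa_n^4\le C_0(Cp\|\Gamma\|_{op})^2\|\Gamma\|_F^2=O(p^2\sigma_n^4)=o(n\sigma_n^4)$. $\square$

**Proof of Proposition 2.** We use Lindeberg's replacement method, as in Rotar (1979). Let $H(o,o')=\varepsilon(o)\kappa_n(x,o')/v_n$. It has mean zero in each argument, with $\mathbb EH^2=1$ and $\mathbb EH^4=o(n)$. Moreover,

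$$a_n=\frac1{n_K}\sum_k\sum_{i\in I_k}\sum_{j\notin I_k}H(O_i,O_j),\qquad b_n=\frac1{n_K^2}\sum_k\sum_{i\in I_k}\Big(\sum_{j\notin I_k}H(O_i,O_j)\Big)^2 .$$

*Reduction to finite rank.* As functions of a kernel with mean zero in each argument, $a_n$ is linear and $\sqrt{b_n}$ is a seminorm. Both have second moment at most $2K^2\mathbb EH^2$. We may therefore replace $H$ by its conditional expectation given $\mathcal G_n\otimes\mathcal G_n$, where the finite $\sigma$-field $\mathcal G_n$ makes the $L_2$ error at most $1/n$, and then renormalize. This preserves the zero means and the fourth moment bound.

Thus $H(o,o')=e(o)^\top Ae(o')$, where $e$ is a vector of orthonormal mean-zero functions and $\|A\|_F=1$. For a PSD learner, $A$ is a positive multiple of a compression of a symmetric PSD operator, so it is symmetric and PSD. If $H$ already has this form, we keep its own matrix.

*Reduction to two bilinear forms.* Put $z_i=e(O_i)$, $S_k=n_K^{-1/2}\sum_{i\in I_k}z_i$ and $S_{-k}=\sum_{l\neq k}S_l$. Then $a_n=\sum_kS_k^\top AS_{-k}$. Given the other folds, the $k$th term of $b_n$ has mean $|AS_{-k}|^2$, and its expected conditional variance is $O(\mathbb EH^4/n)=o(1)$.

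Jensen's inequality shows that $\mathbb E|Az_i|^4$ and $\mathbb E|A^\top z_i|^4$ are at most $\mathbb EH^4=o(n)$. Hence $n^{-1}\sum_i|Az_i|^2\to1$ in probability, and

$$b_n=\sum_k|AS_{-k}|^2+o_P(1)=\tilde b+o_P(1),\qquad \tilde b=K(K-1)+\frac1{n_K}\sum_{i\ne j}c_{ij}z_i^\top A^\top Az_j ,$$

where $c_{ij}$ counts the folds containing neither $i$ nor $j$. The second equality also holds when the $z_i$ are standard normal vectors.

*Replacement.* Replace the $z_i$ by standard normal vectors one at a time. The pair $(a_n,\tilde b)$ is affine in each $z_i$. Each coordinate of its linear part $\ell_i$ is a sum of at most two expressions

$$n_K^{-1}\sum_{j\ne i}c_jz_i^\top Bz_j,\qquad B\in\{A,A^\top,A^\top A\},\quad |c_j|\le2K .$$

At every stage, $\mathbb E|B^\top z_i|^4=o(n)$ and $\mathbb E(z_i^\top Bz_j)^4=o(n^2)$. For $B=A^\top A$ the latter follows from $|z_i^\top Bz_j|\le|Az_i||Az_j|$. For $B=A$ or $A^\top$ it follows from the bound on $\mathbb EH^4$, or from the normal fourth moment if one vector has been replaced.

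Given $z_i$, the summands are independent and centered. So, uniformly in $i$,

$$\mathbb E|\ell_i|^2=O(n^{-1}),\qquad \mathbb E|\ell_i|^4=O(n^{-4})\big(n\,o(n^2)+n^2o(n)\big)=o(n^{-1}).$$

By the Cauchy–Schwarz inequality, $\mathbb E|\ell_i|^3=o(n^{-1})$. The first two moments of $z_i$ match those of its replacement. Taylor's formula shows that the $n$ replacements change the expectation of any test function with three bounded derivatives by $o(1)$.

Tightness follows from the second moment bounds. Finally, $b(A)$ is a weighted sum of independent $\chi_1^2$ variables with nonnegative weights totalling $K(K-1)\ge1$. Hence $P(b(A)\le x)\le \mathbb E\exp(1-b(A)/x)\le 3(1+2/x)^{-1/2}$, so no limit has an atom at $b=0$. $\square$

**Proof of Proposition 3.** Put $\eta=\tau(\cdot)-\tau_0$ and $r_k=\hat h_k-h_k$. For $i\in I_k$, write $\hat h_i,h_i,r_i,\eta_i$ for the values of $\hat h_k,h_k,r_k,\eta$ at $X_i$, and let $\hat\varepsilon_i=\varepsilon_i+\delta_k(O_i)+\tau_0-\hat\tau_k$. Then

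$$U_i=2\hat h_i\hat\varepsilon_i+2\hat h_i\eta_i-\hat h_i^2,\qquad \hat h_i\hat\varepsilon_i-h_i\varepsilon_i=r_i\varepsilon_i+\hat h_i\delta_k(O_i)+(\tau_0-\hat\tau_k)\hat h_i . \tag{A.3}$$

Condition on the data outside $I_k$, and note that $\|\hat h_k\|_P=O_P(\sigma_n/\sqrt n)$. Each of the last three terms in (A.3) has conditional second moment $o_P(\sigma_n^2/n)$. The absolute values of their conditional means are at most

$$0,\qquad \|\hat h_k\|_P\|\mathbb E[\delta_k\mid X]\|_P,\qquad |\hat\tau_k-\tau_0|\,\|r_k\|_P,$$

where the last bound uses that $h_k(X)$ has conditional mean zero. All three are $o_P(\sigma_n/n)$. Consequently,

$$\frac{K-1}{v_n}\sum_i\hat h_i\hat\varepsilon_i=a_n+o_P(1),\qquad \frac{K-1}{v_n}\Big(\sum_i\hat h_i^2\hat\varepsilon_i^2\Big)^{1/2}=\sqrt{b_n}+o_P(1). \tag{A.4}$$

Next, $\mathbb Eh_i^4\le3\mathbb E\kappa_n^4/N^2=o(\sigma_n^4/n)$ and $\sum_ir_i^2=o_P(\sigma_n^2)$. These give

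$$\sum_i\hat h_i^2=O_P(\sigma_n^2),\qquad \Big(\sum_i\hat h_i^4\Big)^{1/2}=o_P(\sigma_n^2). \tag{A.5}$$

The fourth moment bound also shows that, on each fold, $\sum h_i^2$ and $\sum\varepsilon_i^2h_i^2$ are within $o_P(\sigma_n^2)$ of their conditional means. Since $\mathbb E[\varepsilon^2\mid X]\le C_0^{1/2}$,

$$\sum_i\hat h_i^2\ge C_0^{-1/2}(K-1)^{-2}v_n^2b_n-o_P(\sigma_n^2). \tag{A.6}$$

So far $H_0$ has not been used. Under $H_0$ we have $\eta=0$. By Proposition 2, $b_n$ is bounded away from zero in probability. If $\sigma_n\to\infty$, then (A.4) and (A.6) show that $\sum_iU_i=O_P(\sigma_n)-\sum_i\hat h_i^2$ is negative with probability tending to one. If $\sigma_n$ is bounded, substitute (A.4) and (A.5) into

$$Z_\theta=\sum_iU_i\Big/\Big(\sum_iU_i^2-n^{-1}\big(\textstyle\sum_iU_i\big)^2\Big)^{1/2}.$$

This gives the expansion with $d_n=(K-1)\sum_i\hat h_i^2/(2v_n)$. $\square$

**Proof of Theorem 1.** The notation introduced in this proof is local to it. Fix $c>0$ and put

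$$T=a/\sqrt{2(b+c)} .$$

It suffices to prove $P(T>t)\le1-\Phi(t)$ for $t>0$. The theorem then follows by letting $c\downarrow0$, and $t\downarrow0$ for the endpoint. Note that $T^2\le|\xi|^2/2$.

*Step 1: An integral representation of the tail.* Define

$$g(x)=\begin{cases}2\,\mathbb E\big[T(T^2-2x)^{-1/2}\,1\{T>\sqrt{2x}\}\big],&x>0,\\[2pt] \mathbb E\big[T(T^2-2x)^{-1/2}\big],&x<0.\end{cases}$$

For $0<x_0<x_1$ we have

$$\int_{x_0}^{x_1}\frac{dx}{\pi x\sqrt{(x_1-x)(x-x_0)}}=\frac1{\sqrt{x_0x_1}} .$$

Taking $x_0=t^2/2$ and $x_1=T^2/2$, Tonelli's theorem gives

$$P(T>t)=\int_{x_0}^\infty g(x)\frac{\sqrt{x_0}}{2\pi x\sqrt{x-x_0}}\,dx .$$

This identity holds for any random variable $T$. For a standard normal variable, direct integration gives $g(x)=e^{-x}$ on $x>0$. It therefore suffices to show

$$|e^xg(x)|\le1\quad\text{for almost every }x. \tag{A.7}$$

For $0<\operatorname{Re}\omega\le1$, let $G(\omega)=\int_{\mathbb R}e^{\omega x}g(x)\,dx$. The map $v\mapsto x=Tv-v^2/2$ on $v>0$ covers $(-\infty,0)$ once, and it covers $(0,T^2/2)$ twice if $T>0$. Its derivative has modulus $\sqrt{T^2-2x}$. Hence

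$$G(\omega)=\mathbb E\Big[T\int_0^\infty e^{\omega(Tv-v^2/2)}dv\Big].$$

The integrals converge absolutely because $\mathbb E|T|e^{T^2/2}<\infty$. In particular, $e^xg(x)$ is integrable. Substituting $v=r\sqrt{2(b+c)}$ gives

$$G(\omega)=\int_0^\infty(\partial_uL)(\omega r,\omega r^2)\,dr, \tag{A.8}$$

where, with $\Lambda=(M+M^\top)/2$ and $Q=M^\top M$,

$$L(u,s)=\mathbb Ee^{ua-s(b+c)}=e^{-cs}\det(I-2u\Lambda+2sQ)^{-1/2}.$$

For every complex unit vector $\mathbf v$,

$$(\mathbf v^*\Lambda \mathbf v)^2=(\operatorname{Re}\mathbf v^*M\mathbf v)^2\le \mathbf v^*Q\mathbf v. \tag{A.9}$$

So, on the path in (A.8), the real part of $I-2u\Lambda+2sQ$ is at least $I/2$. The determinant formula is therefore valid near that path, with the square root continued from $r=0$.

*Step 2: Counting roots.* Suppose that there are an integer $J$ and a random polynomial $\Pi$ with the following properties. Its degree is at most $J$, it has no zero on the line $\operatorname{Re}\omega=1$, the function $\mathbb E|\Pi'/\Pi|$ is locally bounded on that line, and

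$$G(\omega)=-\frac1J\,\mathbb E\frac{\Pi'(\omega)}{\Pi(\omega)}\qquad\text{for almost every }\omega\text{ on the line}. \tag{A.10}$$

We claim that (A.7) follows. Write the roots of $\Pi$ as $1+\varrho_j$. At $\omega=1+iy$ we have $-\Pi'/\Pi=\sum_j(\varrho_j-iy)^{-1}$, and

$$\frac1{\varrho-iy}=\int_{\mathbb R}e^{iyx}q_\varrho(x)\,dx,\qquad q_\varrho(x)=\begin{cases}e^{-\varrho x}1\{x>0\},&\operatorname{Re}\varrho>0,\\ -e^{-\varrho x}1\{x<0\},&\operatorname{Re}\varrho<0.\end{cases}$$

In both cases $|q_\varrho|\le1$. Take $\chi\in C_c^\infty(\mathbb R)$ and let $\check\chi(x)=\int\chi(y)e^{iyx}dy$. Since there are at most $J$ roots, Fubini's theorem gives

$$\Big|\int\check\chi(x)e^xg(x)\,dx\Big|=\Big|\int\chi(y)G(1+iy)\,dy\Big|=\Big|\mathbb E\,\frac1J\sum_j\int\check\chi\,q_{\varrho_j}\Big|\le\int|\check\chi| .$$

The functions $\check\chi$ are dense in the Schwartz space, so (A.7) holds. It remains to construct $\Pi$.

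*Step 3: The polynomial under (i).* Near the origin, $L$ is even in $u$. Hence the polynomial $\det(I-2u\Lambda+2sQ)$ is even in $u$. After the substitution $u^2=\omega s$ it becomes

$$D(\omega,s)=\sum_{l=0}^dD_l(\omega)s^l=\prod_{j=1}^d\big(1+s\lambda_j(\omega)\big),$$

where $D_0=1$ and $D_l$ is a polynomial of degree at most $l$. Some $\lambda_j$ may be zero. They are algebraic functions, so near all but finitely many $\omega$ they can be labelled analytically.

We first show that

$$\operatorname{Re}\lambda_j(\omega)\ge0\quad\text{when }\operatorname{Re}\omega=1. \tag{A.11}$$

Otherwise $D(\omega,s)=0$ for some $s$ with $\operatorname{Re}s>0$. Choose $u$ with $u^2=\omega s$ and a unit null vector $\mathbf v$ of $I-2u\Lambda+2sQ$. With $p=\mathbf v^*\Lambda \mathbf v\in\mathbb R$ and $q=\mathbf v^*Q\mathbf v\ge0$, we get $1+2sq=2up$. The left side has positive real part, so $p\ne0$. Squaring gives

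$$\omega=\frac q{p^2}+\frac{s^{-1}+4q^2s}{4p^2}.$$

By (A.9), $q\ge p^2$. Thus $\operatorname{Re}\omega>1$, a contradiction.

Fix a nonexceptional $\omega$ on the line, and put $F(\omega,s)=e^{-cs}\prod_j(1+s\lambda_j(\omega))^{-1/2}$ with principal roots. Consider the closed sector between the rays $s\in\mathbb R_+$ and $s\in\omega\mathbb R_+$. By (A.11), each $1+s\lambda_j$ avoids the negative axis there and has modulus at least $\cos(\arg\omega)$. So $s^{-1}\partial_\omega F$ is analytic in $s$ and is $O(|e^{-cs}|)$ in the sector.

Near each point $(u,s)=(\omega r,\omega r^2)$ with $r>0$ we have $L(u,s)=F(u^2/s,s)$. Along that path, therefore, $\partial_uL\,dr=\partial_\omega F\,ds/s$. Rotating the ray in (A.8) to the positive axis gives

$$G(\omega)=\int_0^\infty\partial_\omega F(\omega,s)\frac{ds}s .$$

Let $\zeta_1,\dots,\zeta_d$ be independent standard normal variables, and put

$$R(\omega)=c+\tfrac12\sum_j\lambda_j(\omega)\zeta_j^2 .$$

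By (A.11), $\operatorname{Re}R\ge c$. For $s>0$, Gaussian integration gives $F=\mathbb Ee^{-sR}$ and $\partial_\omega F=-s\,\mathbb E[R'e^{-sR}]$. Hence $G=-\mathbb E[R'/R]$.

Now take the product over all permutations $\pi$ of $\{1,\dots,d\}$:

$$\Pi(\omega)=\prod_\pi\Big(c+\tfrac12\sum_j\lambda_j(\omega)\zeta_{\pi(j)}^2\Big).$$

This is a symmetric polynomial in the $\lambda_j$ of total degree at most $J=d!$. Their $l$th elementary symmetric function is $D_l(\omega)$, which has degree at most $l$. So $\Pi$ is a polynomial in $\omega$ of degree at most $J$, with coefficients that are polynomials in $\zeta$. On the line $|\Pi|\ge c^J$, which gives the nonvanishing and integrability required in Step 2. The $\zeta_j$ are exchangeable, so $\mathbb E[\Pi'/\Pi]=J\,\mathbb E[R'/R]$. This proves (A.10).

*Step 4: The polynomial under (ii).* For nonreal $z$, put $m(z)=\prod_j(1-2z\mu_j)^{-1/2}$ with principal roots. We first construct an integrable real random variable $S$ such that

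$$m(z)=\mathbb Ee^{z^2S}\qquad\text{when }\arg z=\pm\pi/4. \tag{A.12}$$

For a spectrum symmetric about zero, this is the familiar representation of a symmetric gamma convolution as a normal variance mixture (see Bondesson, 1992). In general our $S$ takes both signs.

On these two rays,

$$m(z)=e^{-B(z^2)}\prod_{\mu_j>0}(1-4z^2\mu_j^2)^{-1/2},\qquad B(z^2)=-\frac12\sum_j\operatorname{sign}(\mu_j)\log(1+2|\mu_j|z).$$

The product equals $\mathbb Ee^{z^2S_+}$, where $S_+=2\sum_{\mu_j>0}\mu_j^2\zeta_j^2$ with independent standard normal $\zeta_j$. For $\gamma\ge0$ and $\operatorname{Re}z>0$, differentiation in $\gamma$ verifies that

$$\log(1+\gamma z)=\frac2\pi\int_0^\infty\frac{z^2}{v^2+z^2}\arctan(\gamma v)\frac{dv}v .$$

Therefore

$$B(z^2)=\frac1\pi\int_0^\infty\frac{z^2}{v^2+z^2}\,\vartheta(v)\frac{dv}v,\qquad \vartheta(v)=-\sum_j\arctan(2v\mu_j)\ge0 .$$

When $\operatorname{Re}z^2\ge0$, we have $z^2/(v^2+z^2)=\int_0^\infty(1-e^{-z^2x})v^2e^{-v^2x}dx$. Thus $B$ has the Lévy–Khintchine form for a nonnegative infinitely divisible variable $S_-$, and $e^{-B(z^2)}=\mathbb Ee^{-z^2S_-}$. Its mean is $\pi^{-1}\int_0^\infty\vartheta(v)v^{-3}dv$. This is finite because $\vartheta$ is bounded and, the trace being zero, $\vartheta(v)=O(v^3)$ at the origin. Taking $S=S_+-S_-$ with independent terms proves (A.12).

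Since $M$ is symmetric, $\Lambda=M$ and $Q=M^2$. Put $u=z_1+z_2$ and $s=2z_1z_2$. Then $1-2u\mu+2s\mu^2=(1-2z_1\mu)(1-2z_2\mu)$, so

$$L=\mathcal L(z_1,z_2):=m(z_1)m(z_2)e^{-2cz_1z_2},\qquad \partial_uL=\frac{(z_1\partial_1-z_2\partial_2)\mathcal L}{z_1-z_2}.$$

Every $\omega$ on the line can be written as $\omega=1+(w+w^{-1})/2$ with $w=i\rho$ and $\rho>0$. The path in (A.8) is then $z_1=r(1+w)/2$, $z_2=z_1/w$. On it $z_1-z_2=r(w-w^{-1})/2$, so

$$G(\omega)=\frac2{w-w^{-1}}\int\big[(z_1\partial_1-z_2\partial_2)\mathcal L\big](z,z/w)\,\frac{dz}z ,$$

where the integral is along the ray $\arg z=\arctan\rho$.

Let $z$ range over a closed subsector of the open first quadrant. Then $z/w$ lies in the fourth quadrant, $m$ and $m'$ are bounded at both points, and $\operatorname{Re}(z^2/w)$ is at least a positive multiple of $|z|^2$. We may therefore rotate the ray to $\arg z=\pi/4$. There $\arg z_2=-\pi/4$, the number $s=2z^2/w$ is positive, $z_1^2=ws/2$ and $z_2^2=s/(2w)$.

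Let $\tilde S$ be an independent copy of $S$, and put

$$R=c-\tfrac12(wS+\tilde S/w),$$

so that $\operatorname{Re}R=c$. By (A.12) and its derivative along the rays,

$$(z_1\partial_1-z_2\partial_2)\mathcal L=s\,\mathbb E\big[(wS-\tilde S/w)e^{-sR}\big].$$

Using $dz/z=ds/(2s)$, we obtain

$$G(\omega)=\mathbb E\Big[\frac{wS-\tilde S/w}{(w-w^{-1})R}\Big]=-\mathbb E\Big[\frac1R\frac{dR}{d\omega}\Big],$$

where $w$ is viewed as a local analytic function of $\omega$. Let $\tilde R$ be $R$ with $S$ and $\tilde S$ exchanged. Their product is

$$\Pi(\omega)=R\tilde R=\big(c-(\omega-1)S\big)\big(c-(\omega-1)\tilde S\big)+\tfrac14(S-\tilde S)^2 .$$

This polynomial has degree at most two, and $|\Pi|\ge c^2$ on the line. The coefficients of $\Pi'$ are integrable because $S$ and $\tilde S$ are independent and integrable. By exchangeability, (A.10) holds with $J=2$. $\square$

**Proof of Theorem 2.** Every subsequence has a further subsequence on which $(a_n,b_n)$ converges weakly to some $(a,b)$ and $\sigma_n$ either is bounded or tends to infinity. In the second case the rejection probability tends to zero, by Proposition 3.

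In the first case, fix $0<z'<z$. Propositions 2 and 3 and the portmanteau theorem give

$$\limsup P(Z_\theta>z)\le P(a/\sqrt b>z')\le\liminf P\big(a(A_n)>z'\sqrt{b(A_n)}\big).$$

By Theorem 1 and the paragraph after it, the right side is at most $1-\Phi(z'/\sqrt2)$. Let $z'\uparrow z$.

For sharpness, let $X$ be uniform on $[0,1]$, let $D$ be a fair coin, and let $Y(0)=Y(1)$ be a random sign, all independent. Use the true nuisance functions, so that $\psi=\pm2$. Take the features $\sqrt2\cos(\pi jx)$, $j\le p=\lfloor n^{1/3}\rfloor$, and $\Omega_n=pI$. The learner is linear and PSD by Proposition 1, and Proposition 4 with $\Delta=0$ gives $Z_\theta\xrightarrow{d}N(0,2)$. In this example $|\hat h_k|\le16$, and both $\hat\nu_k$ and $\hat\tau_k$ converge at rate $n^{-1/2}$, so the conditions of Yu (2024) hold as well. $\square$

**Proof of Proposition 4.** Put $\gamma=(1+\lambda_n)^{-1}$. In the proof of Proposition 1 we now have $\Gamma=\gamma I$, $\sigma_n=\gamma s_0\sqrt p\to0$ and $v_n=\gamma s_0^2\sqrt p$. Also $|\beta_n|^2=\theta_0=O(\sqrt p/n)$. Hence $|\Gamma\hat\Sigma\beta_n|=o_P(\sigma_n/\sqrt n)$, and the learner is still linear with the same kernel. Proposition 2, (A.4) and (A.5) therefore apply.

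We may take $e=\varepsilon f/s_0$ and $A_n=I_p/\sqrt p$. The central limit theorem and the law of large numbers over the $p$ coordinates of the Gaussian cross-fit give

$$a_n\xrightarrow{d}N\big(0,2K(K-1)\big),\qquad b_n\xrightarrow{P}K(K-1).$$

It remains to treat the term $2\hat h_i\eta_i$ in (A.3). Since $\sup\eta^2\le Cp|\beta_n|^2\to0$, the conditional second moment of $\hat h_i\eta_i$ is $o_P(\sigma_n^2/n)$. So this term is negligible in the denominator, and its sum can be replaced by its conditional mean in the numerator.

The conditional mean of one term is $\beta_n^\top\hat\beta$. Apply (A.1) with $B=\beta_n^\top$ and with $B=I$, and use (A.2) and $\gamma\sqrt p\to0$. This gives

$$\beta_n^\top\hat\beta=\gamma|\beta_n|^2(1+o_P(1))+O_P(\gamma|\beta_n|/\sqrt n).$$

As $\sqrt n|\beta_n|=O(p^{1/4})$, it follows that $(K-1)v_n^{-1}\sum_i\hat h_i\eta_i\to(K-1)\Delta/s_0^2$ in probability. The term $\hat h_i^2$ is negligible by (A.5), because $\sigma_n\to0$. Therefore

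$$Z_\theta=\frac{a_n+(K-1)\Delta/s_0^2}{\sqrt{K(K-1)}}+o_P(1),$$

which has the stated limit. $\square$

**Proof of Corollary 1.** Write $x=\Sigma_1^{1/2}\xi_1$ and $y=\Sigma_2^{1/2}\xi_2$, and put

$$B=\Sigma_1^{1/2}\Sigma_2^{1/2},\qquad M=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$

Then $a^2/(2b)=2W$, and changing the sign of $\xi_1$ verifies condition (i) of Theorem 1. By symmetry, $P(2W>t^2)\le2(1-\Phi(t))=P(\chi_1^2>t^2)$ for all $t\ge0$. If $\Sigma_1=\Sigma_2=I_p$ and $p\to\infty$, then $2W\xrightarrow{d}\chi_1^2$, so the constant cannot be lowered. $\square$
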